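# The Price of Efficiency for Multivariate S-estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate S-estimator can have a 50% breakdown point and a Gaussian efficiency arbitrarily close to one. We determine what such efficiency costs in maximum bias. Fix a contamination fraction $0<\varepsilon<1/2$ at the $p$-variate normal model, with location and scatter estimated jointly. Let $B^*$ be the smallest location maxbias among S-estimators with a nondecreasing loss, breakdown point above $\varepsilon$, and location efficiency at least $1-\delta$. As $\delta\to0$, we prove that $B^*\sim K\delta^{-p/(p-2)}(\log 1/\delta)^{p(p+2)/(2p-4)}$ for $p\ge3$, with an explicit constant $K$, and that $\log B^*\sim(\frac{\varepsilon}{1-\varepsilon})^2\delta^{-1}\log^2(1/\delta)$ for $p=2$. An MM-estimator achieves the same efficiency with maxbias $O((\log1/\delta)^{p/2})$. For fixed $\delta$ and $p\to\infty$, we prove that $\log B^*\sim\kappa\sqrt{p/2}$, where $\kappa$ solves an explicit variational problem. In each case we construct asymptotically optimal loss functions.

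**Keywords:** Breakdown point, Efficiency, Maximum bias, Multivariate location and scatter, S-estimator.

# 1 Introduction

S-estimators (Davies 1987) are among the standard affine equivariant robust estimators of multivariate location and scatter. At a distribution $P$ on $\mathbb R^p$, the S-estimator is the pair $(t,C)$, with $C$ positive definite, that minimizes $\det C$ subject to

$$\int\rho\big(d(x;t,C)\big)\,dP(x)\le b,\qquad d(x;t,C)^2=(x-t)^TC^{-1}(x-t).\tag{1.1}$$

The loss $\rho$ determines both the efficiency and the breakdown point. In regression the two conflict: a 50% breakdown point limits the Gaussian efficiency to about 33% (Hössjer 1992). Croux, Dehon and Yadine (2011) showed that the conflict disappears for multivariate location and scatter when $p\ge2$. Their losses rise steeply near the origin, a device related to the scale estimators of Croux (1994). They measured robustness by the breakdown point alone, and left the maxbias of such estimators as an open topic.

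The breakdown point only tells us that the bias is finite. We ask how small the maximum bias of an S-estimator can be when its efficiency is prescribed, and which loss achieves this.

For regression, the maxbias of S-estimators was found by Martin, Yohai and Zamar (1989). Bias was minimized under an efficiency constraint by Yohai and Zamar (1997) and Svarc, Yohai and Zamar (2002), and several efficient estimators were compared by Berrendero, Mendes and Tyler (2007). Less is known in the multivariate model. Yohai and Maronna (1990) and Adrover (1998) treat scatter with a known center, and Adrover and Yohai (2002) give numerical comparisons for location. Adrover and Ruiz (2025) note that joint estimation is usually avoided in maxbias derivations. Rocke (1996) observed that the usual S-estimators lose robustness in high dimension and proposed non-monotone weights, which Maronna and Yohai (2017) tuned by simulation. We know of no earlier solution of the constrained problem for multivariate S-estimators.

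We study this problem at the normal model, over all nondecreasing losses satisfying condition (A) below. For every $p\ge2$ and every efficiency, we find the loss that minimizes the distortion of the volume of the scatter ellipsoid. We then show that this distortion determines the optimal location maxbias, up to polynomial factors and a small change in the parameters. Finally, we obtain sharp asymptotics for the optimal maxbias when the efficiency tends to one, and when the dimension tends to infinity. The conflict found by Hössjer thus persists for $p\geq2$, as a conflict between efficiency and bias.

Section 2 states the problem and solves its volume version. Section 3 contains the main theorems, Section 4 gives numerical illustrations, and Section 5 discusses scatter and the limits of the results. Proofs are in the Appendices.

# 2 Notations and preliminary results

Throughout, $p\ge2$. By equivariance we take the model to be $X\sim H=N(0,I_p)$. Let $\chi_k$ be a chi variable with $k$ degrees of freedom, with distribution function $G_k$ and density

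$$g_k(r)=\omega_kr^{k-1}e^{-r^2/2},\qquad \omega_k=2^{1-k/2}/\Gamma(k/2).$$

We write $G=G_p$, and $\Phi,\varphi$ for the standard normal distribution function and density. The losses are those of Croux et al. (2011):

**(A)** $\rho(r)=\int_0^r\psi$, where $\psi\ge0$ is bounded, has bounded support, and is not almost everywhere zero.

Put

$$m(\sigma)=E\rho(\chi_p/\sigma)=\int_0^\infty(1-G(\sigma r))\psi(r)\,dr.$$

This function decreases continuously and strictly from $\rho(\infty)$ to $0$. Consistency requires $b=m(1)$. The breakdown point and the Gaussian efficiency are

$$\varepsilon^*(\rho)=\frac{\min(b,\rho(\infty)-b)}{\rho(\infty)},\qquad \mathrm{Eff}(\rho)=\frac{\big(\int r\psi(r)g_q(r)\,dr\big)^2}{q\int\psi(r)^2g_q(r)\,dr}.\tag{2.1}$$

Here $q=p$ gives the efficiency for location and $q=p+2$ the efficiency for shape (Lopuhaä 1989; Croux et al. 2011). We take (2.1) as the definition. All results hold for both values of $q$.

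Fix $0<\varepsilon<1/2$ and put $\gamma=\varepsilon/(1-\varepsilon)$. The maxbias $B(\rho,\varepsilon)$ is the supremum of $\|t\|$ over all solutions of (1.1) at all distributions $P=(1-\varepsilon)H+\varepsilon Q$, with $Q$ arbitrary.

**Problem $\mathbf P_{\delta,\varepsilon}$.** For $0<\delta<1$, find

$$B^*(\delta,\varepsilon)=\inf\{B(\rho,\varepsilon):\ \mathrm{Eff}(\rho)\ge1-\delta,\ \varepsilon^*(\rho)>\varepsilon\}.$$

When $\varepsilon^*(\rho)>\varepsilon$, define $s_-=s_-(\rho,\varepsilon)<1$ and $s_+=s_+(\rho,\varepsilon)>1$ by

$$(1-\varepsilon)m(s_-)=b,\qquad(1-\varepsilon)m(s_+)+\varepsilon\rho(\infty)=b.\tag{2.2}$$

By Lemma 1 in Appendix A, the smallest and largest values of $(\det C)^{1/2}$ under contamination are $s_-^p$ and $s_+^p$. We call

$$V(\rho,\varepsilon)=(s_+/s_-)^p$$

the *volume distortion*, and write $V^*(\delta,\varepsilon)$ for its infimum over the losses allowed in Problem $\mathbf P_{\delta,\varepsilon}$. The ratio $s_+/s_-$ is familiar from regression, where the Gaussian maxbias of an S-estimator equals $((s_+/s_-)^2-1)^{1/2}$ (Martin et al. 1989).

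Following Hössjer (1992), we express the constraints linearly in $\psi$. For $0<\sigma_-\le1\le\sigma_+$ let

$$U_+(r)=(1-\varepsilon)G(\sigma_+r)-G(r),\qquad U_-(r)=(1-\varepsilon)(1-G(\sigma_-r))-(1-G(r)).$$

Then $\int\psi U_+=b-(1-\varepsilon)m(\sigma_+)-\varepsilon\rho(\infty)$ and $\int\psi U_-=(1-\varepsilon)m(\sigma_-)-b$. Hence

$$\int\psi U_\pm\ge0\quad\Longleftrightarrow\quad\varepsilon^*(\rho)>\varepsilon,\ \ s_+\le\sigma_+,\ \ s_-\ge\sigma_-.\tag{2.3}$$

Define

$$\mathcal E(\sigma_+,\sigma_-)=\inf_{k_+,k_->0}\ \frac1q\int_0^\infty\frac{(rg_q+k_+U_++k_-U_-)_+^2}{g_q}\,dr.\tag{2.4}$$

**Theorem 1** *For $p\ge2$, $0<\delta<1$ and $0<\varepsilon<1/2$,*

$$V^*(\delta,\varepsilon)=\min\{(\sigma_+/\sigma_-)^p:\ \mathcal E(\sigma_+,\sigma_-)\ge1-\delta\}.$$

*At a minimizing pair there are $k_+>0$ and $k_-\ge0$ such that*

$$\psi^*(r)=\Big(r+\frac{k_+U_+(r)+k_-U_-(r)}{g_q(r)}\Big)_+\tag{2.5}$$

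*defines a loss that satisfies (A), is allowed in Problem $\mathbf P_{\delta,\varepsilon}$, and attains $V^*(\delta,\varepsilon)$.*

With a breakdown constraint alone, the efficiency has no maximizer, and Croux et al. (2011) had to force $\psi$ to vanish near the origin. No such restriction is needed here.

# 3 Optimal Multivariate S-estimators of Location

Our first main result is not asymptotic. It links the location bias to the quantity that Theorem 1 minimizes.

**Theorem 2** *Let $p\ge2$, $0<\delta<1$, $0<\varepsilon<1/2$ and $0<\eta<\min(1-\delta,\varepsilon/4,1/2-\varepsilon)$. Then*

$$(\eta/2)^{21}p^{-4}\,V^*(\delta+\eta,\varepsilon-2\eta)-1\ \le\ B^*(\delta,\varepsilon)\ \le\ \eta^{-3}p^{1/2}\,V^*(\delta,\varepsilon+\eta).$$

*The loss (2.5) for $(\delta,\varepsilon+\eta)$ satisfies the upper bound.*

The powers of $\eta$ and $p$ are not optimized. The idea of the lower bound is that an ellipsoid passing through the outliers can shrink in the other $p-1$ directions. All the volume saved goes into one long axis, and the center can be pulled along that axis.

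We next let the efficiency tend to one. Two functions enter the limiting constant. For $0<y<1$, let

$$M(y)=\sup\{\tau a^{p-1}:\ \tau,a>0,\ E\min(\tau^2+a^2\chi_{p-1}^2,1)\le y\}.$$

For $q>2$ and $0<x<1$, let

$$J(x)=\sup_{0\le\beta<x}\frac{(1-\beta/x)^2}{\int_0^\infty(G(r)-\beta)_+^2\,r^{1-q}\,dr}.$$

**Theorem 3** *Fix $p\ge2$ and $0<\varepsilon<1/2$. Put $L=\log(1/\delta)$ and let $\delta\to0$.*

*(i) If $q>2$, then*

$$B^*(\delta,\varepsilon)\sim K\,L^{p/2}\Big(\frac{L^2}{\delta}\Big)^{p/(q-2)},$$

*where*

$$K=2^{p/2}\inf_{\gamma^2<x<1}M\Big(\frac{\gamma^2}{x}\Big)\Big(\frac{\omega_q\gamma^2J(x)}{q}\Big)^{p/(q-2)}\in(0,\infty).$$

*(ii) If $q=p=2$, then $\log B^*(\delta,\varepsilon)\sim\gamma^2L^2/\delta$.*

*(iii) If only losses with a 50% breakdown point are allowed, the order of magnitude in (i) and the equivalence in (ii) are unchanged.*

The lower bounds are produced by a single point mass, and asymptotically optimal losses are given in (B.3).

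The form of the result can be explained as follows. Efficiency $1-\delta$ forces $\rho$ to follow $r^2/2$ up to $r\approx\sqrt{2L}$, so $\rho$ climbs by about $L$ in the tail. To keep its breakdown point, it needs a climb of the same order near the origin. A climb within radius $1/\sigma$ costs an efficiency of order $L^2$ times the capacity of that ball in $\mathbb R^q$. This capacity is of order $\sigma^{2-q}$ for $q>2$, and $1/\log\sigma$ for $q=2$. Outliers can then inflate the scale to $\sigma$.

This cost is avoided by MM-estimators (Tatsuoka and Tyler 2000). Fix an initial S-estimator with breakdown point above $\varepsilon$. Among all $(t,C)$ having the same determinant as the initial scatter matrix, minimize $\int\min(d^2,c_1^2)\,dP$, where $c_1^2=2L+2\sqrt L$. The efficiency is given by (2.1) with $\psi(r)=r1\{r\le c_1\}$ (Salibián-Barrera, Van Aelst and Willems 2006). It equals $G_{q+2}(c_1)=1-o(\delta)$.

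**Proposition 1** *For fixed $p\ge2$ and $0<\varepsilon<1/2$, this MM-estimator has location maxbias $O(L^{p/2})$ as $\delta\to0$.*

So the ratio of the best S-estimator's maxbias to that of this MM-estimator is at least of order $(L^2/\delta)^{p/(q-2)}$ when $q>2$. For bivariate location it is exponentially large in $1/\delta$.

Finally, we fix the efficiency and let the dimension grow. For $h_+,h_-\ge0$ put

$$W_+(z)=(1-\varepsilon)\Phi(z+h_+)-\Phi(z),\qquad W_-(z)=(1-\varepsilon)\Phi(h_--z)-\Phi(-z),$$

and define

$$\mathcal E_\infty(h_+,h_-)=\inf_{k_+,k_->0}\int_{-\infty}^\infty\frac{(\varphi+k_+W_++k_-W_-)_+^2}{\varphi}\,dz,$$

$$\kappa(\delta,\varepsilon)=\min\{h_++h_-:\ \mathcal E_\infty(h_+,h_-)\ge1-\delta\}.$$

**Theorem 4** *Fix $0<\delta<1$ and $0<\varepsilon<1/2$. Then $0<\kappa(\delta,\varepsilon)<\infty$ and*

$$\lim_{p\to\infty}\frac{\log B^*(\delta,\varepsilon)}{\sqrt{p/2}}=\kappa(\delta,\varepsilon).$$

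*At a minimizing pair $(h_+,h_-)$ there are $k_\pm>0$ such that*

$$f^*=\big(1+(k_+W_++k_-W_-)/\varphi\big)_+$$

*has compact support, and the scores $\psi_p(r)=f^*(\sqrt2(r-\sqrt p))$ have limiting efficiency at least $1-\delta$ and maxbias at most $\exp\{(\kappa+o(1))\sqrt{p/2}\}$.*

This score gives zero weight to both small and large distances, as the proposal of Rocke (1996) does.

# 4 Numerical Illustrations

**The bivariate case.** The explosion of the scatter matrix is already severe at moderate efficiencies. Let $q=p=2$, $\mathrm{Eff}(\rho)\ge1-\delta$ and $\varepsilon^*(\rho)>\varepsilon$. A remote point mass multiplies the area of the scatter ellipse by $s_+^2$. For every $Y\ge1/\varepsilon$,

$$\log s_+^2\ \ge\ \gamma^2\Big\{\frac{(Y-1/\varepsilon)^2}{\delta}-I(Y)\Big\},\qquad I(Y)=2\int_0^Y\frac{\cosh y-1}{y}\,dy.\tag{4.1}$$

To see this, put $y=r^2/2$ and $w=\psi(r)/r$. By (B.2), we may scale $\rho$ so that $\int(w-1)^2ye^{-y}dy\le\delta$. The equation for $s_+$ reads $\int wU\,dy=0$, where

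$$U=(e^{-y}-e^{-s_+^2y})-\gamma(1-e^{-y}).$$

Now $U\le0$ beyond $Y$, and $\int_0^YU\le-\gamma(Y-1/\varepsilon)$. The Cauchy–Schwarz inequality therefore gives $\gamma^2(Y-1/\varepsilon)^2\le\delta\int_0^YU^2e^yy^{-1}dy$. Bound $U^2$ by the sum of the squares of its two terms. The first contributes at most $\log\{s_+^4/(2s_+^2-1)\}\le\log s_+^2$, by Frullani's formula, and the second contributes $\gamma^2I(Y)$. This proves (4.1). Table 1 uses $I(7)<187$ and $I(9)<1033$.

Table 1: Lower bounds on the area inflation $s_+^2$, valid for every bivariate S-estimator with the stated location efficiency and breakdown point above $\varepsilon$. A dash means that the bound used is uninformative.

| Efficiency | $\varepsilon=0.20$ | $\varepsilon=0.25$ | $\varepsilon=1/3$ | $\varepsilon=0.40$ |
|---|---|---|---|---|
| 95% | – | – | $10^{14}$ | $10^{42}$ |
| 99% | $10^{15}$ | $10^{70}$ | $10^{278}$ | $10^{616}$ |

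**High dimension and small contamination.** As $\varepsilon\to0$, the problem in Theorem 4 has a closed-form solution. Let

$$f_0(z)=\big(1-e^{(z^2-z_0^2)/2}\big)_+,$$

with $z_0>0$ chosen so that $(\int f_0\varphi)^2/\int f_0^2\varphi=1-\delta$. Appendix B shows that

$$\lim_{\varepsilon\to0}\frac{\kappa(\delta,\varepsilon)}{\varepsilon}=\frac{\int f_0}{\int f_0\varphi}.\tag{4.2}$$

The function $f_0$ is an analogue of the locally optimal regression score of Yohai and Zamar (1997). Its shape resembles the parabolic version of Rocke's weight used by Maronna and Yohai (2017).

Table 2: Efficiency and bias exponent of the weight $f_0$.

| $z_0/\sqrt2$ | 1 | 1.5 | 2 |
|---|---|---|---|
| Efficiency $1-\delta$ | 0.775 | 0.940 | 0.990 |
| $\lim_{\varepsilon\to0}\kappa/\varepsilon$ | 3.06 | 3.85 | 5.04 |

# 5 Discussion

Taking $q=p+2$ in Theorem 3 gives the price of efficiency for shape. In every dimension $p\ge2$, the optimal location maxbias is then asymptotic to $K\delta^{-1}L^{p/2+2}$. The proof also bounds the explosion of the scatter matrix: (B.6) implies that $s_+^p$ is at least of order $(L^2/\delta)^{p/(q-2)}$ for every allowed loss when $q>2$.

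The results concern the normal model and global minimizers of (1.1) at the population level. The constants $K$ and $\kappa$ refer to Problem $\mathbf P_{\delta,\varepsilon}$, where the breakdown point need only exceed $\varepsilon$. Under a 50% breakdown constraint they remain lower bounds, but we have not shown that they are attained. For fixed $p$ and $\delta$, the volume problem is solved exactly, while the location problem is solved only up to the gap in Theorem 2.

# A Appendix

We call a pair *feasible* if it satisfies (1.1). For $t\in\mathbb R$ and $\lambda,s>0$, let $\theta=(t,\lambda,s)$ denote the pair with center $t\mathbf e_1$ and matrix $\mathrm{diag}(\lambda^2,s^2,\dots,s^2)$. Put $\mathrm{vol}(\theta)=\lambda s^{p-1}$. The distance of $X$ from $\theta$ is

$$Y_\theta=\big((X_1-t)^2/\lambda^2+\chi_{p-1}^2/s^2\big)^{1/2},$$

with $\chi_{p-1}$ independent of $X_1$. We write $\Delta_x$ for the point mass at $x$. The first lemma rests on classical Schwarz symmetrization.

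**Lemma 1**

*(i) If $\det C\le\sigma^{2p}$, then $\Pr(d(X;t,C)\le r)\le G(\sigma r)$ for all $r$. Hence $E\rho(d(X;t,C))\ge m(\sigma)$.*

*(ii) Given $(t,C)$, let $\theta=(t_1,C_{11}^{1/2},s)$ have the same determinant. Then $Y_\theta$ is stochastically no larger than $d(X;t,C)$, and no point of the first axis is farther from $\theta$ than from $(t,C)$.*

*(iii) If $\varepsilon^*(\rho)>\varepsilon$, then (1.1) has a solution at every $P=(1-\varepsilon)H+\varepsilon Q$. Every solution satisfies $s_-^p\le(\det C)^{1/2}\le s_+^p$. The two bounds are attained at $Q=\Delta_0$ and at a remote point mass, respectively.*

*Proof.* Among sets of a given volume, the centered ball has the largest standard normal probability. This gives (i).

For (ii), write $x=(x_1,x')$ and

$$d^2=(x_1-t_1)^2/C_{11}+(x'-\nu(x_1))^TS^{-1}(x'-\nu(x_1)),$$

where $\nu$ is affine and $S$ is the Schur complement of $C_{11}$, so that $\det S=s^{2(p-1)}$. Apply the same fact in $\mathbb R^{p-1}$, conditionally on $X_1$. Points of the first axis are handled by dropping the second term.

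For (iii), the pair $(0,s_+^2I)$ is always feasible, and every feasible pair has $E\rho(d(X;t,C))\le(1+\gamma)b<\rho(\infty)$. With (i), this gives both bounds on the determinant. It also shows that the ellipsoid on which $\rho(d)<\rho(\infty)$ has normal probability bounded away from zero. Its shortest axis is therefore bounded below. If $\det C\le s_+^{2p}$, its longest axis and its center are then bounded above. These pairs thus lie in a compact set that does not depend on $Q$, so a solution exists.

A sufficiently remote point has loss $\rho(\infty)$ for all pairs in this compact set, and (i) then forces $\det C=s_+^{2p}$. At $Q=\Delta_0$, the pair $(0,s_-^2I)$ is feasible. □

We use the lemma in two ways. For upper bounds, rotate a solution so that its center lies on the positive first axis, and apply (ii). This shows that $B(\rho,\varepsilon)$ is at most the supremum of $t$ over all $\theta$ with

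$$\mathrm{vol}(\theta)\le s_+^p,\qquad E\rho(Y_\theta)\le(1+\gamma)b.\tag{A.1}$$

For lower bounds, we place $Q$ on the first axis. By (ii), there is then a solution of the form $\theta$.

**Lemma 2**

*(a) If $\int\psi U_\pm\ge0$, then $\mathrm{Eff}(\rho)\le\mathcal E$. If $\mathcal E>0$, some score of the form (2.5), with $k_+>0$ and $k_-\ge0$, satisfies (A), $\int\psi^*U_\pm\ge0$ and $\mathrm{Eff}=\mathcal E$. The function $\mathcal E$ is upper semicontinuous.*

*(b) If $f\ge0$ is bounded with bounded support and $\int fW_\pm\ge0$, then $(\int f\varphi)^2\le\mathcal E_\infty\int f^2\varphi$. If $\mathcal E_\infty>0$, some $f^*$ as in Theorem 4, with $k_\pm>0$, has compact support and satisfies $\int f^*W_\pm\ge0$ and $\int f^*\varphi=\int f^{*2}\varphi=\mathcal E_\infty$. The function $\mathcal E_\infty$ is upper semicontinuous.*

*Proof.* Write $kU=k_+U_++k_-U_-$, and let $\Psi(k)$ be the expression minimized in (2.4). If $\int\psi U_\pm\ge0$, then

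$$\int r\psi g_q\le\int\psi\,(rg_q+kU)_+\le\Big(q\Psi(k)\int\psi^2g_q\Big)^{1/2}.$$

This is the first claim.

The function $kU$ tends to $-\varepsilon k_-$ at $0$ and to $-\varepsilon k_+$ at $\infty$. For $k_\pm>0$, the integrand of $\Psi$ therefore vanishes outside a compact subinterval of $(0,\infty)$, locally uniformly in $\sigma_\pm$. So $\Psi(k)$ is continuous in $\sigma_\pm$, and $\mathcal E$ is upper semicontinuous. On the closed quadrant, $\Psi$ is convex and lower semicontinuous in $k$, and has the same infimum as on the open quadrant.

Suppose $\mathcal E>0$. If $kU\le0$ everywhere for some $k\ne0$ in the closed quadrant, then $kU<0$ almost everywhere by analyticity. This would give $\Psi(nk)\to0$, which is impossible. In particular $\sigma_-<1$. It also follows that $\int(kU)_+^2/g_q$ is positive for $k\neq0$. This integral is lower semicontinuous and homogeneous in $k$, and is at most $q\Psi(k)$. Hence $\Psi(k)\to\infty$ as $|k|\to\infty$, and $\Psi$ has a minimizer $k$. Define $\psi^*$ by (2.5).

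Increasing $k_+$ keeps $\Psi$ finite. By convexity and monotone convergence, the right derivative in $k_+$ is $(2/q)\int\psi^*U_+$, which must be nonnegative. If $k_+=0$, then $\psi^*(r)\ge r$ for large $r$, because $U_->0$ there. Since $U_+\to-\varepsilon$, the derivative would be $-\infty$. So $k_+>0$, and $\psi^*$ has bounded support.

Differentiating in $k_-$ now gives $\int\psi^*U_-\ge0$. As $U_-(0)=-\varepsilon$, the function $\psi^*$ is integrable at $0$. If $k_->0$, it vanishes near $0$. If $k_-=0$, note that $U_+/g_q$ is $r^{\pm1}$ times an even analytic function, so integrability implies boundedness. Thus (A) holds.

The derivative in a positive coordinate vanishes, so $\int\psi^*\,kU=0$. Therefore $\int r\psi^*g_q=\int\psi^{*2}g_q=q\mathcal E$, and the efficiency equals $\mathcal E$.

The proof of (b) is the same, using $\int_{-\infty}^0\Phi(z+h)^2/\varphi(z)\,dz<\infty$ for finiteness. The argument for $k_+>0$ now also applies to $k_-$, by reflection. □

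*Proof of Theorem 1.* Allowed losses exist for every $\delta$; see the construction (B.3), which does not use this theorem. By (2.3) and Lemma 2(a), the set $\{\mathcal E\ge1-\delta\}$ consists exactly of the pairs $(\sigma_+,\sigma_-)$ for which some allowed loss has $s_+\le\sigma_+$ and $s_-\ge\sigma_-$. This set is closed, and $\sigma_+/\sigma_-$ has compact sublevel sets on $[1,\infty)\times(0,1]$. The minimum is therefore attained, and Lemma 2(a) supplies $\psi^*$. □

# B Appendix

## Proof of Theorem 2

Scale the loss so that $\rho(\infty)=1$.

*Upper bound.* Let $\varepsilon^*(\rho)>\varepsilon+\eta$. Put $\sigma_0=s_-(\rho,\varepsilon+\eta)$, $V=V(\rho,\varepsilon+\eta)$ and $\xi=2\eta^2$. Since $b>4\eta$,

$$m(\sigma_0)=b/(1-\varepsilon-\eta)\ge(1+\gamma)b+2\xi.$$

Take $\theta$ satisfying (A.1). Couple $\chi_p^2=\chi_{p-1}^2+Z^2$, with $Z$ standard normal. The ratio $\chi_{p-1}^2/\chi_p^2$ has the $\mathrm{Beta}(\frac{p-1}2,\frac12)$ law, which is stochastically larger than $\mathrm{Beta}(\frac{p-1}2,1)$. Hence

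$$E\rho(Y_\theta)\ge m(\sigma_0)-\Pr(\chi_{p-1}/\chi_p<s/\sigma_0)\ge m(\sigma_0)-(s/\sigma_0)^{p-1}.$$

So $(s/\sigma_0)^{p-1}\ge2\xi$. As $s_+$ increases with the contamination level, $\lambda\le\sigma_0V/(2\xi)$.

Let $r_1=\sqrt{p/\xi}/\sigma_0$. Markov's inequality gives $\rho(r_1)\ge m(\sigma_0)-\xi$. Since $E\rho(Y_\theta)\ge\rho(r_1)-\Pr(Y_\theta<r_1)$, we obtain $\Pr(|X_1-t|<\lambda r_1)\ge\xi$. Therefore

$$t\le\lambda r_1+\xi^{-1/2}\le\eta^{-3}p^{1/2}V.$$

*Lower bound.* Let $\rho$ be allowed in Problem $\mathbf P_{\delta,\varepsilon}$. Put

$$\xi=\eta^3,\quad\tilde\varepsilon=\varepsilon-2\eta,\quad\sigma_0=s_-(\rho,\varepsilon-\eta),\quad z=\sqrt{(q+2)/\xi},\quad T=z/\sigma_0.$$

*Step 1: truncation.* Let $\tilde\rho=\min(\rho,\rho(T))$, with corresponding $\tilde m$ and $\tilde b$. We have $\Pr(\chi_k>z)\le\xi$ for $k\le q+2$. Thus $b\geq\tilde b\ge b-\xi\ge3\eta$, and

$$\tilde m(\sigma_0)\ge\frac b{1-\varepsilon+\eta}-\xi\ge\frac{\tilde b}{1-\tilde\varepsilon}.$$

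Also $\tilde b>\tilde\varepsilon$. It follows that $\varepsilon^*(\tilde\rho)>\tilde\varepsilon$ and $s_-(\tilde\rho,\tilde\varepsilon)\ge\sigma_0$, and that $\rho(T)-\tilde b\ge\tilde\varepsilon\tilde b\ge6\eta^2$.

Split $\int r\psi g_q$ at $T$, apply Cauchy–Schwarz to the tail, and then to the sum of the two parts. Since $\int_T^\infty r^2g_q\le q\xi$, this gives $\mathrm{Eff}(\rho)\le\mathrm{Eff}(\tilde\rho)+\xi$. With $\sigma_1=s_+(\tilde\rho,\tilde\varepsilon)$, we conclude that

$$V_0:=(\sigma_1/\sigma_0)^p\ge V^*(\delta+\eta,\varepsilon-2\eta).$$

Moreover, by (2.2) for $\tilde\rho$ and $\tilde m(\sigma_1)\le\tilde b$,

$$(1-\varepsilon)m(\sigma_1)+(\varepsilon-\xi)\rho(T)\ \ge\ \tilde b+2\eta(\rho(T)-\tilde b)-\xi\ >\ b.\tag{B.1}$$

*Step 2: a long axis.* Put

$$R=\xi V_0/2,\qquad N=8z^2/\xi,\qquad\mu=\big(\xi/(24Np)\big)^2,\qquad t_0=\mu R.$$

Since $N\le24p/\xi^2$, we have $t_0/2\ge(\eta/2)^{21}p^{-4}V_0$. It suffices to show that $B(\rho,\varepsilon)\ge t_0/2$ when $t_0\ge1$.

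Let $Q_0$ be the law of $(t_0+RZ_0)\mathbf e_1$, where $Z_0\geq0$ has distribution function $\Lambda(u)=\sqrt u/(1+\sqrt u)$. Take

$$P=(1-\varepsilon)H+(\varepsilon-\xi)\Delta_{R\mathbf e_1}+\xi Q_0.$$

The pair $\theta^*=(R,2R\sigma_0/\xi,\sigma_0)$ has volume $\sigma_1^p$. For an independent standard normal $Z$, we have $\Pr(|Z|<\xi|X_1-R|/(2R))\le\xi$. Hence $E\rho(Y_{\theta^*})\le m(\sigma_0)+\xi$. The left side of (1.1) at $\theta^*$ is thus at most $b-b\eta+2\xi\le b$, so $\theta^*$ is feasible.

A solution $\theta=(t,\lambda,s)$ therefore has volume at most $\sigma_1^p$. By Lemma 1(i) and (B.1), $|R-t|<T\lambda$.

Suppose that $|t|\le t_0/2$. Then $\lambda>R\sigma_0/(2z)$. The volume bound gives $s^{p-1}\le(4z/\xi)\sigma_0^{p-1}$, and hence $s/\lambda\le N/R$.

*Step 3: moving the center.* We show that $\theta'=(t_0,\lambda,s)$ has stochastically smaller distances than $\theta$ under $P$. Comparisons of this kind were used in regression by Yohai and Zamar (1993).

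Fix $r>0$ and put $u=\lambda r/R$. The point $R\mathbf e_1$ is closer to $\theta'$ than to $\theta$. Since $\Lambda$ is concave and $t_0-t\ge\mu R/2$, the component $\xi Q_0$ increases the probability of $\{d\le r\}$ by at least

$$\text{gain}=\frac{\xi\min(u,\mu/2)}{2\sqrt u(1+\sqrt u)^2}.$$

For the normal component, $\Pr(Y_\theta\le r)\le G_{p-1}(sr)\le\min(1,Nu)$. Using $G_{p-1}(\alpha y)\ge\alpha^{p-1}G_{p-1}(y)$ for $0\le\alpha\le1$, we get

$$\Pr(Y_{\theta'}\le r)\ge G_{p-1}(sr)\,E\Big(1-\frac{(X_1-t_0)^2}{\lambda^2r^2}\Big)_+^{(p-1)/2}\ge G_{p-1}(sr)\Big(1-\frac{p\mu^2}{u^2}\Big).$$

The normal component thus loses at most $\min(1,Nu)\min(1,p\mu^2/u^2)$. The choice of $\mu$ makes the gain larger in each of three ranges:

- For $u\le\mu/2$, gain $\ge\xi\sqrt u/8>Nu$.
- For $\mu/2<u\le1$, gain $\ge\xi\mu/(16\sqrt u)>Np\mu^2/u$.
- For $u>1$, gain $\ge\xi\mu/(16u^{3/2})>p\mu^2/u^2$.

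Since $\int\rho(d)\,dP=\int P(d>r)\psi(r)\,dr$, the pair $\theta'$ satisfies (1.1) strictly. Its matrix can then be shrunk, which contradicts the minimality of $\theta$. Hence $|t|>t_0/2$. □

## Proof of Theorem 3 and Proposition 1

Put $c=\sqrt{2L}$ and $c_1^2=2L+2\sqrt L$. Implied constants may depend on $p$, $\varepsilon$ and other fixed parameters, but not on $\delta$ or $\rho$.

Minimizing over scalar multiples of $\psi$ shows that $\mathrm{Eff}(\rho)\ge1-\delta$ if and only if some positive multiple satisfies

$$\int(\psi(r)-r)^2g_q(r)\,dr\le q\delta.\tag{B.2}$$

The function $M$ is positive, finite and nondecreasing. It is right continuous by compactness. Its value is unchanged if the constraint is made strict, since $(\tau,a)$ can be shrunk slightly.

**Lemma 3** *Let $j\ge0$ and $0<y<1$. Let $\rho=\rho_\delta$ be constant beyond $c_1$, with $\rho(cu)/L\to j+\min(u^2,1)$ for all $u\in(0,\infty]$. If $\sigma\ge1$, $\mathrm{vol}(\theta)\le\sigma^p$ and $E\rho(Y_\theta)\le(j+y+o(1))L$, then $|t|\le(M(y)+o(1))(c\sigma)^p$.*

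*Proof.* Consider a subsequence along which $|t|/(c\sigma)^p$ has a positive, possibly infinite, limit. Put $\tau=|t|/(c\lambda)$ and $a=1/(cs)$, so that $|t|/(c\sigma)^p\le\tau a^{p-1}$.

The probability $\Pr(Y_\theta<c_1)$ is bounded away from zero, so $|t|\le c_1\lambda+O(1)$. Thus $c\lambda\to\infty$ and $\limsup\tau\le1$. Along a further subsequence, $\tau\to\tau_0$ and $a\to a_0\in(0,\infty]$. Then $Y_\theta^2/c^2\to\tau_0^2+a_0^2\chi_{p-1}^2$. Bounded convergence gives $E\min(\tau_0^2+a_0^2\chi_{p-1}^2,1)\le y$. Hence $a_0<\infty$ and $\tau_0a_0^{p-1}\le M(y)$. □

*Upper bounds.* First let $q>2$ and fix $x\in(\gamma^2,1)$. We need a bounded function $v\geq0$ with

$$\int vG=1,\qquad\int v\le1/x,\qquad\int v^2r^{q-1}dr=J(x).$$

Let $v_\beta=(G-\beta)_+r^{1-q}$. The ratio $\int v_\beta G/\int v_\beta$ is continuous on $(0,1)$ and exceeds $\beta$. It tends to $0$ as $\beta\to0$ if $q=p+2$, and is continuous at $0$ if $q=p$. Choose $\beta$ so that the ratio equals $x$. If there is no such $\beta$, then $q=p$ and we take $\beta=0$, where the ratio is at least $x$.

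Put $v=v_\beta/\int v_\beta G$. Direct calculation shows that $\int v^2r^{q-1}$ equals the quotient in the definition of $J(x)$ at this $\beta$. For any $\beta'<x$ we have $1-\beta'/x\le\int v\,(G-\beta')_+$, so Cauchy–Schwarz shows that this quotient is the largest. In particular $J(x)<\infty$ and $K<\infty$. Since $J$ and $M$ are bounded below on the relevant ranges, $K>0$.

Fix $\zeta>0$ with $(1+\zeta)\gamma^2<x$, and define

$$\psi(r)=r\,1\{r\le c_1\}+(1+\zeta)\gamma L\sigma\,v(\sigma r)\,1\{r\le1\},\tag{B.3}$$

where

$$\sigma^{q-2}=(1+\zeta)^3\omega_q\gamma^2J(x)L^2/(q\delta).$$

If $q=2$, use (B.3) with $\log\sigma=(1+\zeta)^3\gamma^2L^2/(2\delta)$ and $v(r)=1\{1\le r\le\sigma\}/(r\log\sigma)$, for small $\zeta$. In that case $\int v=1$, $\int vG\to1$ and $\int v^2r\,dr=1/\log\sigma$.

In both cases the left side of (B.2) is at most $q\delta/(1+\zeta)+o(\delta)$, so the efficiency constraint holds for small $\delta$. Put $j=(1+\zeta)\gamma\int v$, so that $\gamma j<1$. Dividing by $L$, we find

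$$\frac{\rho(cu)}L\to j+\min(u^2,1),\qquad\frac bL\to j,\qquad\frac{b-m(\sigma)}L\to(1+\zeta)\gamma.$$

For small $\delta$, therefore, $b-m(\sigma)>\gamma(\rho(\infty)-b)$ and $(1+\gamma)b<\rho(\infty)$. These inequalities give $\varepsilon^*(\rho)>\varepsilon$ and $s_+\le\sigma$. By (A.1) and Lemma 3,

$$B(\rho,\varepsilon)\le(M(\gamma j)+o(1))(c\sigma)^p.$$

For $q>2$ we have $\gamma j\le(1+\zeta)\gamma^2/x$. Letting $\zeta\to0$, and optimizing over $x$, gives the upper bounds in (i) and (ii).

For (iii), take $\zeta$ small, and $x>\gamma$ if $q>2$, so that $j<1$. Add to $\psi$ the term

$$w\,\frac{1\{u^2\le r\le u\}}{r\log(1/u)},$$

with $w$ chosen to make $b=\rho(\infty)/2$. As $u\to0$, the required $w$ tends to the previous value of $\rho(\infty)-2b$, which is asymptotic to $(1-j)L$. The norm of the added term in $L^2(g_q)$ tends to zero. For $u=u(\delta)$ small enough, the argument above applies with $j=1$, and gives $B\le(M(\gamma)+o(1))(c\sigma)^p$.

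*Proof of Proposition 1.* Let $s_\pm$ belong to the initial estimator. The common determinant lies between $s_-^{2p}$ and $s_+^{2p}$. Compare the MM-solution with the centered spherical pair of that determinant. This gives

$$E\min(d(X;t,C)^2,c_1^2)\le p/s_-^2+\gamma c_1^2.$$

For small $\delta$, a solution exists by the compactness argument of Lemma 1(iii). Apply Lemma 1(ii), and then Lemma 3 with $\rho=\min(r^2,c_1^2)/2$, $j=0$, $y=\gamma$ and $\sigma=s_+$. □

*Lower bounds.* Take any sequence $\delta\to0$ and allowed losses scaled to satisfy (B.2). We may pass to subsequences freely. By Cauchy–Schwarz, for any function $k$,

$$\Big|\int k(r)(\psi(r)-r)\,dr\Big|\le\Big(q\delta\int k^2/g_q\Big)^{1/2}.\tag{B.4}$$

The integrals $\int_0^1G^2/g_q$ and $\int_1^\infty(1-G)^2/g_q$ are finite, so $b=\rho(1)+O(1)$. Also $\int_1^cdr/g_q=O(1/\delta)$. Hence

$$\rho(r)=b+r^2/2+O(1)\quad\text{uniformly for }1\le r\le c.\tag{B.5}$$

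Put $T=c^2$ and $A=\rho(T)-b$. Then $A\ge L-O(1)$. Since $\rho(\infty)<b/\varepsilon$, we have $\gamma A/b\in(0,1)$. Assume that $\gamma A/b\to x\in[0,1]$.

Extend $J$ by letting $J(0)$ be the quotient at $\beta=0$, namely $1/\int G^2r^{1-q}$. At $x=1$ the defining supremum is infinite, as one sees by letting $\beta\to1$.

*Step 1: the volume needed to reject the outliers.* If $q>2$, fix $0<\ell<\omega_q\gamma^2J(x)/q$ and put $\sigma^{q-2}=\ell L^2/\delta$. If $q=2$, fix $0<\ell<\gamma^2/2$ and put $\log\sigma=\ell L^2/\delta$. We claim that, for small $\delta$,

$$b-m(\sigma)<\gamma A.\tag{B.6}$$

Suppose not, along a subsequence. Take $\beta<x$, or $\beta=0$ with $\beta/x$ read as $0$. Then

$$\gamma A-\beta b\le\int\{G(\sigma r)-\beta-(1-\beta)G(r)\}\psi(r)\,dr\le\int k\psi,$$

where $k(r)=\min\{(G(\sigma r)-\beta)_+,1-G(r)\}$. The left side is at least $(1-\beta/x-o(1))\gamma L$, and $\int rk\le p/2$.

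Split $\int k^2/g_q$ at a fixed small radius. The outer part is bounded. Letting that radius decrease to zero, we get for $q>2$

$$\int k^2/g_q\le(1+o(1))\,\omega_q^{-1}\sigma^{q-2}\int(G-\beta)_+^2r^{1-q}dr.$$

For $q=2$ and $\beta=0$, the bound is $(1+o(1))\log\sigma$. Inserting these bounds in (B.4) and optimizing over $\beta$ contradicts the choice of $\ell$. This proves (B.6).

*Step 2: an ellipsoid centered at the outliers.* Fix $\tau,a>0$ such that $y=E\min(\tau^2+a^2\chi_{p-1}^2,1)$ satisfies $xy<\gamma^2$. Put

$$R=\tau a^{p-1}(c\sigma)^p,\qquad P=(1-\varepsilon)H+\varepsilon\Delta_{R\mathbf e_1},\qquad\theta^*=\Big(R,\frac R{c\tau},\frac1{ca}\Big).$$

Then $\mathrm{vol}(\theta^*)=\sigma^p$ and $Y_{\theta^*}^2/c^2\to\tau^2+a^2\chi_{p-1}^2$. By (B.5),

$$\rho(r)-b\le A\min(r^2/c^2,1)+O(1)\quad\text{for }r\le T.$$

Also $\Pr(Y_{\theta^*}>T)\to0$, $\rho(\infty)=O(b)$ and $b\to\infty$. Hence

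$$E\rho(Y_{\theta^*})-b\le b\,(xy/\gamma+o(1))<\gamma b,$$

and $\theta^*$ is feasible. A solution $\theta=(t,\lambda,s)$ at $P$ therefore has volume at most $\sigma^p$.

*Step 3: the solution is centered far away.* Fix $0<\zeta<1$, and suppose that $|t|\le(1-\zeta)R$ along a subsequence. Put $D=(R-t)/\lambda$, so that $\zeta R/\lambda\le D\le2R/\lambda$. Feasibility gives

$$\gamma(\rho(D)-b)\le b-E\rho(Y_\theta).\tag{B.7}$$

By Lemma 1(i) and (B.6), the right side is less than $\gamma A$. So $D<T$, and $s^{p-1}\le\sigma^pT/(\zeta R)=O(1)$.

Let $F$ be the distribution function of $Y_\theta$. Then

$$F(r)\le\min\{G(\sigma r),G_{p-1}(sr)\}=O(\min\{(\sigma r)^p,r^{p-1}\}).$$

Thus $\int_0^1F^2/g_q$ is bounded, except when $(p,q)=(2,4)$, where it is $O(\log\sigma)=O(L)$. In all cases (B.4) gives

$$b-E\rho(Y_\theta)=\int(F-G)\psi\le\int_0^1F\psi+\int_1^\infty(1-G)\psi=O(1).$$

Now (B.7) and (B.5) yield $D=O(1)$. Consequently $R/\lambda=O(1)$ and $s^{p-1}=O(c^{-p})$, so $sc\to0$.

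Consider $\theta'=(R,\lambda',2s)$ with $\lambda'=\lambda/2^p$. It has half the volume of $\theta$. Let $F_1$ be the distribution function of $Y_{\theta'}$ and put $r_0=4R/\lambda'$. Then $D\le r_0=O(D)$. For $r\ge r_0$, restricting to $|X_1|\le\lambda'r/4$ gives

$$F_1(r)\ge\big(1-e^{-(\lambda'r)^2/32}\big)G_{p-1}(\sqrt3\,sr)\ge G_{p-1}(3sr/2).$$

The last inequality holds for small $\delta$, uniformly in $r\ge r_0$. Indeed, $1-G_{p-1}(3u/2)/G_{p-1}(\sqrt3u)$ is at least a positive constant times $e^{-3u^2/2}$, while $\lambda'r\ge4R\to\infty$ and $\lambda'/s\to\infty$.

Replacing $\theta$ by $\theta'$ lowers the left side of (1.1) by $\varepsilon\rho(D)+(1-\varepsilon)\int(F_1-F)\psi$. We split this integral into three ranges.

- On $[0,D]$ it is at least $-F(D)\rho(D)=-o(1)\rho(D)$.
- On $[D,r_0]$ it is at least $-O(s^{p-1})\int_D^{r_0}r^{p-1}\psi=-O(s^{p-1})$. This follows from (B.4), because $2p-q-1\ge-1$ and both $r_0$ and $r_0/D$ are bounded.
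- On $[r_0,\infty)$ the integrand is nonnegative. By (B.5), the part over $[c/2,c]$ is at least a positive constant times $(sc)^{p-1}L$.

The total is positive for small $\delta$. So $\theta'$ is feasible, contradicting the minimality of $\theta$. Hence $B(\rho,\varepsilon)\ge(1-\zeta)R$ for all small $\delta$.

*Conclusion.* For $q=2$, letting $\ell\to\gamma^2/2$ gives (ii). For $q>2$, we have shown that

$$\liminf\frac{B(\rho,\varepsilon)}{L^{p/2}(L^2/\delta)^{p/(q-2)}}\ge2^{p/2}\,\tau a^{p-1}\ell^{p/(q-2)}.$$

If $x\le\gamma^2$, take $\tau=1/2$ and let $a\to\infty$. If $x=1$, let $\ell\to\infty$. In both cases the lower limit is infinite. For $\gamma^2<x<1$, the supremum of the right side over $(\tau,a,\ell)$ is

$$2^{p/2}M(\gamma^2/x)\big(\omega_q\gamma^2J(x)/q\big)^{p/(q-2)}\ge K.$$

This proves (i). The lower bounds apply in particular to losses with a 50% breakdown point, which completes (iii). □

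## Proof of Theorem 4

Let $f$ be the indicator of $[-N,N]$. Its efficiency $(\int f\varphi)^2/\int f^2\varphi$ equals $2\Phi(N)-1$, and $\int fW_\pm>0$ for large $h_\pm$. By Lemma 2(b), the set defining $\kappa$ is nonempty and closed. It excludes $h_+=0$, where $W_+<0$ and $\mathcal E_\infty=0$. So the minimum is attained, and $0<\kappa<\infty$.

Use the variables

$$r=\sqrt p+z/\sqrt2,\qquad\sigma_\pm=\exp(\pm h_\pm/\sqrt{2p}),$$

so that $(\sigma_+/\sigma_-)^p=\exp\{(h_++h_-)\sqrt{p/2}\}$. Suppose that $h_\pm$ converge and that the contamination level tends to $\varepsilon$. Since $\sqrt2(\chi_p-\sqrt p)$ converges in law to $N(0,1)$, we have $U_\pm(r)\to W_\pm(z)$ uniformly. By Stirling's formula, $g_q(r)\to\sqrt2\varphi(z)$ locally uniformly.

*Lower bound.* Take $\eta=1/p$ in Theorem 2, and let $\sigma_\pm$ attain $V^*(\delta+1/p,\varepsilon-2/p)$. Consider any subsequence along which the corresponding $h_\pm$ converge to finite limits.

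Fix $k_\pm>0$ and use the multipliers $\sqrt{2q}\,k_\pm$ in (2.4). The function $k_+W_++k_-W_-$ has negative limits at both ends of the line, and $rg_q(r)$ is unimodal. For large $p$, the integrand therefore vanishes outside a fixed compact interval of $z$. On that interval it converges uniformly, which gives

$$1-\delta\le\int(\varphi+k_+W_++k_-W_-)_+^2/\varphi.$$

Thus $\mathcal E_\infty\ge1-\delta$ at the limit, and $h_++h_-\ge\kappa$ there. The polynomial factor in Theorem 2 is $e^{o(\sqrt p)}$, so $\liminf\sqrt{2/p}\,\log B^*\ge\kappa$.

*Upper bound.* Take $f^*$ from Lemma 2(b) at a minimizing pair. Its efficiency $e_0$ lies in $[1-\delta,1)$. Increase both $h_\pm$ by $\zeta>0$, so that $\int f^*W_\pm>0$.

Let $f=f^*+\tau1_{[-N,N]}$, where $[-N,N]$ contains the support of $f^*$ and $2\Phi(N)-1>e_0$. The logarithmic derivative of the efficiency at $\tau=0$ is $2(2\Phi(N)-1)/e_0-2>0$. For small $\tau>0$, the efficiency of $f$ exceeds $1-\delta$ and $\int fW_\pm>0$ still holds.

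Put $\psi_p(r)=f(\sqrt2(r-\sqrt p))$. For large $p$ its efficiency exceeds $1-\delta$, and it satisfies (2.3) at contamination level $\varepsilon+1/p$. The upper bound in the proof of Theorem 2, with $\eta=1/p$, gives

$$B(\rho_p,\varepsilon)\le p^{7/2}\exp\{(\kappa+2\zeta)\sqrt{p/2}\}.$$

Let $\zeta\to0$. The same argument with $\tau=0$ proves the assertion about $f^*$ itself. □

## Proof of (4.2)

Write $n_0=\int f_0$, $n_1=\int f_0\varphi$ and $n_2=\int f_0^2\varphi$. Then $n_2=n_1-\varphi(z_0)n_0$ and $n_1^2/n_2=1-\delta$.

Since $f_0$ is even, $\int f_0W_\pm=0$ for values $h_+=h_-\sim\varepsilon n_0/(2n_1)$. By Lemma 2(b), $\limsup\kappa/\varepsilon\le n_0/n_1$.

Conversely, suppose that $\kappa/\varepsilon\to S$ along a sequence. Then $S\le n_0/n_1<1/\varphi(z_0)$. At minimizing pairs, $(W_++W_-)/\varepsilon\to S\varphi-1$ uniformly. Take $k_\pm=k/\varepsilon$ with $k=\varphi(z_0)/(1-\varphi(z_0)S)$ in the definition of $\mathcal E_\infty$. In the limit,

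$$\frac{n_1^2}{n_2}\le\frac{n_2}{(1-\varphi(z_0)S)^2}.$$

Hence $1-\varphi(z_0)S\le n_2/n_1=1-\varphi(z_0)n_0/n_1$, that is, $S\ge n_0/n_1$. □
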